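# One Unsampled Record or a Fixed Fraction: An Undecidable Threshold for Convergence to a Convention with Adaptive Learning

Claude

*Autonomous unpublished manuscript*

## Coordination Game G

| Player A \ Player B | 1 | ⋯ | K |
|---|---|---|---|
| **1** | $a_{11},b_{11}{}^*$ | ⋯ | $a_{1K},b_{1K}$ |
| ⋮ | ⋮ | ⋱ | ⋮ |
| **K** | $a_{K1},b_{K1}$ | ⋯ | $a_{KK},b_{KK}{}^*$ |

In a $K\times K$ *coordination game* $G$, the actions of players A and B are matched one to one, and each matched pair is a strict Nash equilibrium.

The state of unperturbed adaptive learning, $P^{m,s,0}$, is the list of the last $m$ action profiles (Young 1993). In each period, each player independently draws $s$ of the opponent's last $m$ actions without replacement and plays a best response to that sample. Every sample and every best response has positive probability. A *convention* is a state made of $m$ copies of one matched pair. The process *converges* if it reaches a convention with probability one from every state. Since the chain is finite, this holds exactly when some convention is reachable from every state.

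Extra memory cannot destroy convergence, because old records may go unsampled. So the number of unsampled records that $G$ needs is

$$d_G(s)=\min\{d\ge 1: P^{s+d,s,0}\text{ converges}\}.$$

The argument behind Young's (1998) condition $s/m\le 1/2$ gives $d_G(s)\le s$. With $m=2s$, each player can keep the most recent sample for $s$ periods. Doing so twice produces $s$ copies of a profile $(a,b)$, followed by $s$ copies of the best responses to it. From then on, $a$ and its match can be played forever.

Holdahl (2022) proves that $d_G(s)=1$ for all $s$ when $K=2$; see also Holdahl and van den Nouweland. It is natural to ask for a description of all coordination games with this property. I prove two results.

* **No effective description exists** (Theorem 1 and Corollary 1). For one fixed, large $K$, I construct a sequence of $K\times K$ coordination games on a line segment. Each has either $d_G(s)=1$ for all $s$, or a linear lower bound $d_G(s)\ge\gamma s$ with $\gamma>0$ depending on the game. No algorithm can tell which.
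* **A game has a sharp sampling threshold** (Theorem 2). Every nondegenerate coordination game has $d_G(s)=\rho s+O(1)$ for some $\rho\in[0,1]$, so $d_G$ is either bounded or linear. For any coordination game with rational payoffs, the same holds along the multiples of some integer, and $\rho$ can be computed to any accuracy.

Foster and Young (1998) showed that fictitious play can fail in a coordination game. Andrade, Frongillo and Piliouras (2022) proved that reachability is undecidable for replicator dynamics, and Hirota (2026) obtained noncomputable basin probabilities for the same dynamics. Those processes have infinitely many states. Here each process is finite, sampling disturbs every step, and convergence must be proved from every state and for every $s$ with a single spare record.

Several ideas are borrowed. Simulating machines by piecewise affine maps goes back to Moore (1990) and Koiran, Cosnard and Garzon (1994). Asarin and Bouajjani (2001) linked vanishing noise to non-halting. Lemma 3 adapts oscillation counting from delay equations and relay control (Mallet-Paret 1988; Fridman, Fridman and Shustin 2000). Two sampling moves come from Holdahl: exchanging one record for the newest, and reusing the previous sample. The only substantial outside result I use is Minsky's (1967, Chapter 14): there is a two-counter machine for which it is undecidable, given $n$, whether it halts when started with counters $(n,0)$.

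## Defining the games $G_\xi$

The players keep time by playing matching pennies with one bit of their actions. They pass a machine's configuration back and forth in the lengths of short pulses in three other bits. A fourth pulse amplifies rounding error and eventually sets off an alarm, which leads to a convention. Halting resets that error and restarts the machine.

### Defining the map $F$

Fix a two-counter machine $\mathcal M$ with instructions $0,\dots,Q-1$, starting at $0$. By padding, assume $Q\ge2$ is a power of two. Each instruction is of one of three kinds:

* increment a counter and jump;
* jump to one place if a counter is zero, and otherwise decrement it and jump to another;
* halt.

The *code* of the configuration with instruction $i$ and counters $n_1,n_2$ is $(i/Q,\,2^{-n_1},\,2^{-n_2})$. For $\xi\in[0,1]$, put $z^*=(0,\xi,1,0)$.

Decode a point $z\in\mathbb R^4$ as follows. The instruction is the number of $i\in\{1,\dots,Q-1\}$ with $z_1\ge(2i-1)/(2Q)$. The first counter is declared zero if $z_2\ge3/4$, and the second if $z_3\ge 3/4$. These answers select an affine *branch* $L:\mathbb R^4\to\mathbb R^4$.

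* For a halting instruction, $L$ is the constant $z^*$.
* Otherwise $L_1=i'/Q$, where $i'$ is the next instruction. Each of $z_2,z_3$ is halved, doubled or kept, according as its counter is incremented, decremented or unchanged. Finally, $L_4=4z_4$.

Let $F(z)$ be $L(z)$ with each coordinate truncated to $[0,1]$. All distances are in the maximum norm. The following property is immediate.

**(F)** If $(z_1,z_2,z_3)$ is within $e<1/(4Q)$ of the code of a configuration, then the decoding is correct and has no ties. If that configuration is not halting, the first three coordinates of $F(z)$ are within $2e$ of the code of its successor.

### Defining signals and tests

Each action will carry a *signal* in $\{0,1\}^6$. Bit 0 is the *clock*, bits 1 to 4 are *data*, and bit 5 is the *alarm*. Give A the offset $1/3$ and B the offset $1/5$, and put $\theta=1/(4096Q)$.

Consider a player with offset $\kappa$ whose opponent has offset $\bar\kappa$. Let $f=(f_0,\dots,f_5)$ be the average signal in the player's sample. Define $\delta=\min(f_0,1-f_0)$, and define the *reading* $z$ by $z_i=20f_i-\bar\kappa$ for $i=1,\dots,4$. The player is meant to send the following signal.

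* **(R0)** If $f_5\ge1/2$, all six bits are 1. Otherwise (R1) to (R3) apply.
* **(R1)** B's clock bit is 1 exactly when $f_0\ge 1/2$. A's clock bit is 0 exactly when $f_0\ge1/2$.
* **(R2)** Data bit $i$ is 1 exactly when $\delta\le (F_i(z)+\kappa)/40$.
* **(R3)** The alarm bit is 1 exactly when $f_5\ge1/4$ or $z_4\ge\theta$.

This signal is a Boolean function of the answers to finitely many affine *tests* $\ell_r(f)\ge0$, $r=1,\dots,p$. The tests are the four inequalities in (R0), (R1) and (R3), the decoding inequalities, and

$$\zeta\le0,\qquad \zeta\le 1,\qquad \zeta\le L_i(z)$$

for both $\zeta\in\{40f_0-\kappa,\ 40(1-f_0)-\kappa\}$, every branch $L$ and every $i$. Rule (R2) is evaluated as follows: for at least one $\zeta$, either $\zeta\le0$, or both $\zeta\le1$ and $\zeta\le L_i(z)$ for the selected branch. A test is *tied* at $f$ if $\ell_r(f)=0$.

No test is tied at a point $f\in\{0,1\}^6$, for any $\xi\in[0,1]$. This is clear for the tests on $f_0$ and $f_5$. The value $z_i\in\{-\bar\kappa,20-\bar\kappa\}$ is not dyadic, while its thresholds are. The value $\zeta\in\{-\kappa,40-\kappa\}$ differs from every constant in $[0,1]$. It also differs from $2^jz_i$ for every integer $j$, since exactly one of these two numbers has denominator divisible by 3.

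### Defining the payoffs

A *basic* action is a list of answers $x\in\{-1,1\}^p$, where $1$ means yes. Its signal $\varphi(x)$ is the Boolean function above applied to these answers. For each basic action $y$ of the opponent, the player also has a *partner* action $y'$, whose signal is zero. Each player therefore has $K=2^{p+1}$ actions.

Let $U$ be an integer bounding $\sum_r|\ell_r|$ on $\{0,1\}^6$, for both players and all $\xi$. Let $\beta(y)$ be the list of true answers at $\varphi(y)$. It does not depend on $\xi$, since no test is ever tied there. Against an action $b$, the player's payoffs are

$$(1)\qquad u(x,b)=\sum_{r=1}^p x_r\,\ell_r(\varphi(b))+5U\cdot\mathbf 1[b=x'],$$

$$(2)\qquad u(y',b)=u(\beta(y),b)+\mathbf 1[b=y]-(1-\eta).$$

By (1), $\beta(y)$ is the unique best basic action against $y$, with a margin uniform in $\xi$. Choose a rational $\eta\in(0,1/200)$ so small that $\beta(y)$ remains the unique best basic action against every mixture with weight at least $1-\eta$ on $y$.

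This defines $G_\xi$. Its payoffs are affine in $\xi$ with rational coefficients.

Theorem 1 rests on the next three lemmas.

**Lemma 1.** *In $G_\xi$:*

*(a) $y'$ is a best response to a sample if and only if $y$ has frequency at least $1-\eta$ in it.*

*(b) Suppose a sample contains only basic actions, each with frequency below $1-\eta$. Then the best responses are exactly the basic actions that answer every untied test correctly.*

*(c) $G_\xi$ is a coordination game in which each basic action $x$ is matched with $x'$.*

*(d) If a matched pair is played as best responses in some period, a convention is reachable.*

**Proof of Lemma 1.** By (2), the payoff of $y'$ minus that of $\beta(y)$ equals the frequency of $y$ minus $1-\eta$. If this is negative, $y'$ is not a best response. Otherwise $y'$ does at least as well as every basic action, while every other partner action does worse than some basic action. This proves (a).

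In (b), partner actions are excluded by (a), and the payoff of $x$ is $\sum_r x_r\ell_r(f)$. This proves (b).

The argument for (a) shows that $y'$ is the unique best response to $y$. Against $x'$, the action $x$ earns at least $4U$, other basic actions earn at most $U$, and each partner action earns less than some basic action. This proves (c).

For (d), I first check that $u(x,b)-u(a,b)$ is largest at $b=x'$, for every action $a$. For basic $a\ne x$, the difference is at least $3U$ at $x'$ and at most $2U$ elsewhere. The case $a=y'$ follows from (2). So $x$ remains a best response when any sampled record is replaced by $x'$. By (a), $x'$ remains a best response when any sampled record is replaced by $x$.

As in Holdahl's Lemma 1, each player can now repeatedly exchange the oldest record in the sample for the newest record. The matched pair is then repeated until it fills the memory. $\square$

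## Defining standard play

A player's *window* at $t$ consists of that player's actions in periods $t-s,\dots,t-1$. A player samples *promptly* by sampling the opponent's window. A window is *saturated* if some basic action has frequency at least $1-\eta$ in it.

A state is *trapped* if no convention is reachable from it. Every successor of a trapped state is trapped. A state is *clean* if it is trapped and both windows are unsaturated and contain only basic actions.

In *standard play*, both players sample promptly and answer every test $\ell_r(f)\ge0$ correctly, with one exception. A tie $f_0=1/2$ is answered so that (R1) repeats the player's previous clock bit.

**Lemma 2.** *Let $s<m$, and suppose $P^{m,s,0}$ has a trapped state in $G_\xi$.*

*(a) On a path from a trapped state, suppose a player samples promptly in period $t$ and plays a basic action $x$. Then $x$ does not saturate that player's window at $t+1$.*

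*(b) A clean state exists, and $s\ge2$. From any clean state, standard play can continue forever and keeps the state clean.*

*(c) In standard play from a clean state, no player sets the alarm bit in $\lceil s/4\rceil$ consecutive periods, and $f_5<1/2$ always holds.*

**Proof of Lemma 2.** (a) Suppose $x$ saturates the window. Since $m>s$, the player can reuse the same sample in period $t+1$ and play $x$ again. The opponent can sample promptly and play $x'$. By Lemma 1(d), a convention is reachable, which is a contradiction.

(b) Start at a trapped state and let both players sample promptly from period 1 on. Suppose $x$ saturates a window at some $t\ge s+1$. Let $r$ be the last period of that window in which $x$ was played. Then $x$ also saturates the window at $r+1$, contrary to (a). So no partner action is played from period $s+1$ on, and the state after period $2s$ is clean.

A window consisting of one basic action is saturated, so $s\ge2$. The last assertion follows from (a) and Lemma 1(b), since only the action just played can gain frequency.

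(c) Put $\nu=\lceil s/4\rceil$. Since $s\ge2$, we have $2\nu\le s$. Suppose a player sets the alarm in $l\ge\nu$ consecutive periods. That player's window then holds at least $\nu$ alarms in $l+s-2\nu+1>l$ consecutive periods. The opponent sets the alarm in all of them. Repeating the argument gives arbitrarily long stretches of alarms.

Take such a stretch of length at least $3s$. After its first $s$ periods, the opponent sends the all-ones signal by (R0). After $s$ more periods, the first player sees $f=(1,\dots,1)$ and repeats one basic action $s$ times. This saturates a window, contrary to (b).

Finally, if $f_5\ge1/2$ in some period, the sampled window holds at least $\lceil s/2\rceil\ge2\nu-1$ alarms. Then $f_5\ge1/4$ for $\nu$ consecutive periods, which has just been ruled out. $\square$

The next lemma shows that one spare record is enough to bring the clock into a regular rhythm.

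**Lemma 3.** *Under the assumptions of Lemma 2, put $k=\lfloor s/2\rfloor+1$. There is a clean state from which, in standard play, the players eventually change their clock bits alternately, at intervals of exactly $k$ periods.*

**Proof of Lemma 3.** Begin standard play at a clean state. By Lemma 2(c), the clocks follow (R1).

When the two clock bits agree, A's current bit reinforces the weak majority that B is following, so B does not switch in the next period. When they differ, A does not switch, for the same reason. The other player switches as soon as the opponent's current bit occupies $k$ places in the opponent's window. So the players switch alternately, in periods $\tau_0<\tau_1<\cdots$, and the gaps $g_j=\tau_{j+1}-\tau_j$ lie in $[1,k]$.

Call $[\tau_j,\tau_{j+2})$ *run $j$*. Its *owner* is the player who switches at $\tau_j$. Let $c_j$ be the owner's clock bit during the run.

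### Finding a recurrence for the gaps

At $\tau_{j+1}$, the number of bits $c_j$ in the window of the owner of run $j$ rises from $k-1$ to $k$. So the record that has just left that window, from period $e_j=\tau_{j+1}-s-1$, has the other bit. For large $j$, it therefore lies in run $j-4\omega_j-2$ for some integer $\omega_j\ge0$. Counting the bits $c_j$ in the window gives

$$(3)\qquad g_j+\sum_{i=1}^{\omega_j}\left(g_{j-4i}+g_{j-4i+1}\right)=k.$$

We also have

$$\tau_{j-4\omega_{j+1}+1}>e_{j+1}>e_j\ge\tau_{j-4\omega_j-2},$$

so $\omega_{j+1}\le\omega_j$. Hence $\omega_j$ is eventually a constant $\omega$. If $\omega=0$, then (3) proves the lemma. It remains to show that a positive $\omega$ can be lowered.

### Delaying one switch

Suppose $\omega\ge1$. By (3), all late runs have length at most $k-1\le s/2$. Also $k\ge3$, so $s\ge4$ and $k\le s-1$.

Take $J$ large. In period $\tau_{J+1}$, let the player who is due to switch reuse the previous sample and action. The other player acts as before, and standard play then resumes.

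I check that the state stays clean. Lemma 2(a) covers the other player. Let $N$ be the number of bits $c_{J-1}$ in the delaying player's window at $\tau_{J+1}$. On the undelayed path, this count is $k$ at $\tau_J$ and $s-k$ at $\tau_{J+2}$. It changes by at most one per period, so

$$2N-s\le g_J+g_{J+1}\le s/2.$$

After the delay, the count is thus at most $3s/4+1$. It is also at most $s-1$, because the lengthened run has length at most $k\le s-1$. Averaging these bounds shows that it is at most $7s/8<(1-\eta)s$. So the repeated action does not saturate the window.

### Proving that the delay lowers $\omega$

The delayed switch happens exactly one period late. Keep the old values of $e_J$ and $\omega_J$. On the new path, the proof that $\omega_j$ is nonincreasing is unchanged. Equation (3) holds for $j>J$, and it holds with $k+1$ in place of $k$ for $j=J$.

Suppose $\omega_j$ stays equal to $\omega$. Let $\Delta_j$ be the new gap minus the old gap. This sequence is bounded and vanishes for $j<J$. Subtracting the two versions of (3) gives, for complex $|\lambda|<1$,

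$$(4)\qquad \chi(\lambda)\sum_j\Delta_j\lambda^j=\lambda^J,\qquad\text{where }\ \chi(\lambda)=1+\sum_{i=1}^{\omega}\left(\lambda^{4i-1}+\lambda^{4i}\right).$$

Since $\chi(0)=1$, it follows that $\chi$ has no root in the open unit disc. The product of its roots has modulus one, so all roots lie on the unit circle. The sum of their reciprocals is then the conjugate of their sum. But the coefficients of $\chi$ show that the roots sum to $-1$ and their reciprocals sum to $0$. This is a contradiction.

So the delay lowers the eventual value of $\omega_j$. After finitely many delays, that value is zero. $\square$

## Simulating the machine

**Theorem 1.** *Let $\mathcal M$ be a two-counter machine, let $n\ge0$ be an integer, and let $G=G_{2^{-n}}$.*

*(1) If $\mathcal M$ does not halt from counters $(n,0)$, then $d_G(s)=1$ for all $s$. That is, $P^{m,s,0}$ converges whenever $s<m$.*

*(2) If $\mathcal M$ halts from counters $(n,0)$, there is $\gamma>0$ such that $d_G(s)\ge\gamma s$ for all $s$.*

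**Proof of Theorem 1.**

**Case 1: $\mathcal M$ does not halt.** Suppose there is a trapped state for some $s<m$. Follow the standard play given by Lemma 3, and consider only large $j$, so that all relevant gaps equal $k$. Let $\kappa_j$ be the offset of the owner of run $j$.

### Computing the pulse lengths

The opponent's window at $t$ lies inside run $j-1$ exactly when $t$ belongs to

$$I_j=[\tau_{j+1}-(2k-s),\ \tau_{j+1}].$$

This interval contains two or three integers. For $t$ in run $j$, the number of records of that window outside run $j-1$ is $\operatorname{dist}(t,I_j)\le s/2$. All of them have the other clock bit. So the owner of run $j$ sees $\delta=\operatorname{dist}(t,I_j)/s$.

In particular, data bit 4 equals 1 on $I_j$. If $s\le20$, one such record makes the opponent read $z_4\ge20/s-1/3>\theta$ for $s$ periods, contrary to Lemma 2(c). So $s>20$.

By (R2), the data bits of run $j$ vanish outside $E_j=\{t:\operatorname{dist}(t,I_j)\le s/30\}$. This set lies in run $j$, has diameter at most $2+s/15$, and equals $E_{j-1}+k$. For $t\in E_j$ and $r\in E_{j-1}$,

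$$1\le k-2-s/15\le t-r\le k+2+s/15\le s.$$

So throughout $E_j$, the sampled window contains all of $E_{j-1}$. It misses $E_{j-3}$ and $E_{j+1}$, which are translates of $E_{j-1}$ by $2k>s$.

Let $N_i^j$ be the number of periods of run $j$ in which the owner's data bit $i$ is 1, and put $z_i^j=20N_i^j/s-\kappa_j$. The owner's reading throughout $E_j$ is then $z^{j-1}$. With $w=s(F_i(z^{j-1})+\kappa_j)/40$, rule (R2) gives

$$N_i^j=2\lfloor w\rfloor+(2k-s+1)\in(2w,\,2w+3].$$

Therefore

$$(5)\qquad F_i(z^{j-1})<z_i^j\le F_i(z^{j-1})+60/s.$$

### Proving that the alarm comes before a mistake

By (5), $z_4^j>0$. Since $15sz_4^j$ is an integer, $z_4^j\ge1/(15s)$.

The owner's window contains $E_j$ for at least $s-2-s/15\ge\lceil s/4\rceil$ consecutive periods. In these periods the opponent's fourth reading is at least $z_4^j$. So Lemma 2(c) and (R3) force $z_4^j<\theta$. Together these bounds give

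$$(6)\qquad 60/s\le900z_4^j<900\theta<1/(4Q).$$

Unless $z^j$ selects a halting branch, (5) gives $z_4^{j+1}>4z_4^j$. By (6), halting branches must therefore be selected infinitely often.

Take $j$ such that $z^{j-1}$ selects one. Then $F(z^{j-1})=z^*$. By (5) and (6), the first three coordinates of $z^j$ are within $900z_4^j$ of the code of the initial configuration.

Now suppose the first three coordinates of some $z^l$ are within $900z_4^l$ of the code of a configuration in the true computation. By (6) and (F), the correct branch is selected, and it is not a halting branch. The error at the next step is at most

$$1800z_4^l+60/s\le2700z_4^l\le900z_4^{l+1}.$$

By induction, no halting branch is ever selected again. This contradiction shows that no state is trapped.

**Case 2: $\mathcal M$ halts.** The orbit of $z^*$ under $F$ runs through the computation and returns to $z^*$ by a halting branch after some number $T$ of steps. Write this orbit as $\bar z^j$, $j\in\mathbb Z$, with $\bar z^0=z^*$ and period $T$. Note that $\bar z_4^j=0$ for all $j$.

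Put $D=m-s+1$. The count of any bit in any sample differs from its count in the opponent's window by less than $D$.

All constants hidden in $O(\cdot)$ below are absolute. For a large absolute constant $\alpha$, define

$$C_j=\alpha\ \text{ if } T\mid j,\qquad C_j=\alpha(C_{j-1}+1)\ \text{ otherwise.}$$

This sequence is periodic. Let $C$ be its maximum. Assume $D\le2\gamma s$, where $\gamma>0$ is small enough in terms of $C$ and $Q$ for the estimates below. I will construct a state from which no convention is reachable. This gives $d_G(s)+1>2\gamma s$, and hence $d_G(s)\ge\gamma s$.

### Defining the pattern

Let A own the even indices and B the odd ones, and let $\kappa_j$ be the owner's offset. Put $c_j=1,1,0,0$ for $j\equiv0,1,2,3\pmod 4$. Under (R1), the owner of $j$ answers a majority of $c_{j-1}$ with $c_j$. Put $w_i^j=s(\bar z_i^j+\kappa_j)/40\le s/30$.

The *pattern* consists of real times $\tau_j$ with

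$$(7)\qquad|\tau_{j+1}-\tau_j-s/2|\le2D,$$

and three requirements on the action of the owner of $j$ in each period $t\in[\tau_j,\tau_{j+2})$:

* **(P0)** The action is basic and its alarm bit is 0.
* **(P1)** Its clock bit is $c_j$ if $\tau_j+D\le t\le\tau_{j+2}-D$.
* **(P2)** Its data bit $i$ is 1 if $|t-\tau_{j+1}|<w_i^j-C_jD$, and 0 if $|t-\tau_{j+1}|>w_i^j+C_jD$.

Put $t_j=\lceil\tau_j+s/4\rceil$. I show by induction on $j$ that, on every path from a suitable state, the times up to $\tau_j$ can be chosen so that the pattern holds before $t_j$. Given (7), the requirements before $t_j$ do not depend on the later times.

**Base Step:** Take $\tau_j=js/2$ for $j\le0$. In each period $t<t_0$, give the owner of the relevant index $j$ a basic action with clock bit $c_j$ and alarm bit 0, whose data bit $i$ is 1 exactly when $|t-(j+1)s/2|\le w_i^j$.

Such an action exists. It is the list of true answers at a point with $f_5=0$, reading $\bar z^{j-1}$, majority clock bit $c_{j-1}$, and $\delta=\min\{|t/s-(j+1)/2|,\,1/4\}$. The last $m$ periods before $t_0$ form the initial state.

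**Inductive Step:** Suppose the pattern holds before $t_j$. Let $N$ be the number of bits $c_j$ in the window of the owner of $j$ at $t_j$. By (P1), $|N-(t_j-\tau_j)|\le2D$. Define

$$\tau_{j+1}=t_j+s/2-N,$$

so that (7) holds. Take $t\in[t_j,t_{j+1})$ and assume the pattern holds before $t$. Note that $|t-\tau_{j+1}|\le s/4+O(D)$. I verify the pattern at $t$ for all samples and all best responses.

*Both players.* Up to $O(CD)$ periods per pulse, the opponent's bit 4 equals 1 exactly on intervals of length $s\bar\kappa/20$ whose centres are $s+O(D)$ apart. So every sample has $f_4=\bar\kappa/20+O(CD/s)$. This gives $z_4<\theta$ and $\eta<f_4<1-\eta$. In particular, no action has frequency $1-\eta$ or more. Since also $f_5=0$, Lemma 1(b) gives (P0), and (R0) does not apply.

Tied tests may be answered either way. Still, all data bits are 0 whenever $\delta>1/30$. Also, when the decoding has no ties, data bit $i$ obeys (R2) unless equality holds in (R2).

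*The player who does not own $j$.* Between $t_j$ and $t$, every record entering the opponent's window has clock bit $c_j$, and every record leaving it has clock bit $c_{j-2}$. So that window holds exactly $s/2+t-\tau_{j+1}$ bits $c_j$.

The player's clock bit is therefore $c_{j-1}$ if $t\le\tau_{j+1}-D$, and $c_{j+1}$ if $t\ge\tau_{j+1}+D$. This is (P1). Also $\delta\ge1/4-O(D/s)>1/30$, so all data bits are 0. This agrees with (P2), because $t$ is at least $s/4-O(D)$ away from $\tau_j$ and $\tau_{j+2}$.

*The owner of $j$.* The interval $[\tau_{j-1},\tau_{j+1})$ has length $s+O(D)$. So the sample holds $|t-\tau_{j+1}|+O(D)$ clock bits different from $c_{j-1}$. The player's clock bit is therefore $c_j$, and

$$(8)\qquad s\delta=|t-\tau_{j+1}|+O(D).$$

If $|t-\tau_{j+1}|>s/20$, then $\delta>1/30$ and all data bits are 0, in agreement with (P2).

Otherwise the opponent's window contains the whole of the pulses centred at $\tau_j$ and no part of any other pulse. The reading is then

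$$z=\bar z^{j-1}+O\big((C_{j-1}+1)D/s\big).$$

By (F), the decoding is correct and has no ties. Every branch is 4-Lipschitz, so $F(z)=\bar z^j+O((C_{j-1}+1)D/s)$. When $T\mid j$, the branch is constant and $F(z)=\bar z^j$ exactly. In both cases, (8) and (R2) give (P2) with the constant $C_j$, provided $\alpha$ is large enough.

This completes the induction. Only basic actions are ever played, and every convention contains a partner action. So no convention is reachable. ■

**Corollary 1.** *There is an integer $K$ with the following properties. Let $\mathcal H$ be the set of $K\times K$ coordination games in which $P^{m,s,0}$ converges whenever $s<m$.*

*(a) For $K\times K$ coordination games with integer payoffs, membership in $\mathcal H$ is undecidable, and so is boundedness of $d_G$. The members of $\mathcal H$ with integer payoffs cannot even be enumerated by an algorithm.*

*(b) For such games outside $\mathcal H$, no computable function of the payoffs bounds the least $s$ with $d_G(s)>1$.*

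*(c) $\mathcal H$ is not defined by any finite Boolean combination of polynomial inequalities in the payoffs.*

**Proof of Corollary 1.** Apply Theorem 1 to Minsky's machine and clear denominators. This gives the two undecidability claims.

For given $G$ and $s$, a finite graph search decides whether $d_G(s)=1$. So the integer games outside $\mathcal H$ can be enumerated. An enumeration of those in $\mathcal H$, or a bound as in (b), would then decide membership.

If (c) failed, $\{\xi:G_\xi\in\mathcal H\}$ would be a finite union of points and intervals. Membership of $G_{2^{-n}}$ would be the same for all large $n$, and halting would be decidable. $\square$

## Locating the threshold of a given game

Theorem 1 contrasts a bounded $d_G$ with a linear one. I now show that these are essentially the only possibilities. A game is *nondegenerate* if no mixed action has more pure best responses than the size of its support. Theorem 2 needs one lemma about rounding.

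**Lemma 4.** *Let $G$ be a coordination game that is nondegenerate or has rational payoffs. There are positive integers $q$ and $B_0$ with the following property. Let $s'\ge B_0$ be a multiple of $q$, and let $a$ be a best response to a mixed action $y$. Then $a$ is also a best response to some sample of size $s'$ that uses only actions in the support of $y$, and uses each such action $b$ at most $s'y_b+B_0$ times.*

*If $G$ is nondegenerate, one may take $q=1$. If $G$ has rational payoffs, a suitable pair $q,B_0$ can be computed.*

**Proof of Lemma 4.** Let $S$ be the support of $y$. Let $Y$ be the polytope of mixtures on $S$ to which $a$ is a best response. There are finitely many such polytopes.

*Rational payoffs.* Let $q$ be a common denominator of the vertices of all these polytopes. Write $y=\sum_v\mu_vv$ as a convex combination of at most $K$ vertices of $Y$. Round the numbers $\mu_vs'/q$ up or down to integers $k_v$ with sum $s'/q$. The count vector $\sum_vk_vqv$ works, with $B_0=qK$.

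*Nondegenerate games.* Consider the polyhedron of pairs $(\tilde y,v)$, where $\tilde y$ is a mixture on $S$ and $v\ge u(\tilde a,\tilde y)$ for all actions $\tilde a$. It has dimension $|S|$ and contains no line. By nondegeneracy, at most $|S|$ of its defining inequalities are tight at any point. The face where the inequality for $a$ is tight is nonempty, so it has a vertex. Exactly $|S|$ independent inequalities are tight at that vertex, so this face is a facet. Hence $Y$ has full dimension in the simplex on $S$.

Thus $Y$ contains a ball of some radius $r>0$ about a point $y^0$, relative to the affine hull of that simplex. For $s'\ge1/r$, convexity shows that $Y$ contains the ball of radius $1/s'$ about $y+(y^0-y)/(rs')$. Rounding its centre gives a point of $Y$ whose coordinates are multiples of $1/s'$. So it suffices to take $B_0\ge1+1/r$ for each of the finitely many polytopes. $\square$

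**Theorem 2.** *Let $G$ be a coordination game that is nondegenerate or has rational payoffs, and let $q$ be as in Lemma 4, with $q=1$ allowed in the nondegenerate case. There are constants $\rho\in[0,1]$ and $B$ such that*

$$|d_G(s)-\rho s|\le B\quad\text{for every positive multiple } s\text{ of } q.$$

*If the payoffs are rational, $\rho$ can be computed from them to any prescribed accuracy.*

**Proof of Theorem 2.** Put $B_1=8K^2(B_0+1)$. Suppose $P^{m,s,0}$ converges. Let $s'\ge B_0$ be a multiple of $q$, and put $\lambda=s'/s$. I claim that $P^{m',s',0}$ converges whenever

$$(9)\qquad m'\ge\lambda(m+B_1)+B_1.$$

Let $h'$ be any state of $P^{m',s',0}$. I convert it to a state of $P^{m,s,0}$, take a path from there to a convention, and convert that path back.

### Rescaling the state

Read $h'$ from the newest record backwards. Write down a copy of a profile $\pi$ each time the number of copies of $\pi$ read so far reaches or passes one of the numbers $B_0+\lambda i$, $i=1,2,\dots$. If several of these numbers are passed at once, write one copy for each.

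After $l$ records have been read, at least $(l-K^2B_0)/\lambda-K^2$ copies have been written. So the first $j$ copies are written within

$$l_j=\lceil\lambda(j+K^2)\rceil+K^2B_0$$

records, and $l_m\le m'$ by (9). The first $m$ copies, in reverse order, form a state $h$. By construction, if $\pi$ occurs $i\ge1$ times in the last $j$ records of $h$, it occurs at least $\lambda i+B_0$ times in the last $l_j$ records of $h'$.

### Rescaling the path

Take a possible path $\pi_1,\pi_2,\dots$ of $P^{m,s,0}$ from $h$ that reaches a convention and stays there. Cut it into consecutive *cells* of $m$ periods.

Replace each $\pi_t$ by a *block* of copies of itself. If $\pi_t$ is the $i$th occurrence of that profile on the path, use $\lceil\lambda i\rceil-\lceil\lambda(i-1)\rceil$ copies. Add $B_0+1$ more if it is the first or last occurrence of that profile in its cell. I show that the result is a possible path of $P^{m',s',0}$ from $h'$.

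The old memory in period $t$ consists of the last $j\ge0$ records of $h$ and an interval $I$ of $m-j$ periods of the path. The interval $I$ is a final segment of one cell followed by an initial segment of the next, where either may be empty. So a profile that occurs $i\ge1$ times in $I$ receives the extra copies at least once within $I$. It therefore occurs at least $\lambda i+B_0$ times in the blocks of $I$.

The blocks of $I$ and of $t$ have total length at most

$$\lambda(m-j+1)+K^2+(4K^2+1)(B_0+1).$$

By (9), this plus $l_j$ is at most $m'$. So throughout the block of $t$, the new memory contains the blocks of $I$. If $j>0$, it also contains the last $l_j$ records of $h'$.

Hence every action that occurs $i\ge1$ times in the old memory occurs at least $\lambda i+B_0$ times in the new memory. Apply Lemma 4 to the frequencies of each player's old sample. The resulting samples of size $s'$ are available, so $\pi_t$ can be played throughout its block.

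The new path eventually repeats one matched pair forever. This proves the claim.

### Comparing sample sizes

Put $B=B_1+1$ and apply the claim with $m=s+d_G(s)$. For all multiples $s,s'\ge B_0$ of $q$, it gives

$$\frac{d_G(s')-B}{s'}\le\frac{d_G(s)+B}{s}.$$

Let $\rho$ be the infimum of the right side over these $s$. Then $|d_G(s)-\rho s|\le B$ for all of them. Since $1\le d_G(s)\le s$, we have $\rho\in[0,1]$, and the same bound holds for $s<B_0$.

For rational payoffs, $q$, $B$ and each value $d_G(s)$ can be computed. The ratio $d_G(s)/s$ then gives $\rho$ to within $B/s$. ■

The games of Theorem 1 have rational payoffs, and $\rho=0$ exactly when the machine does not halt. So the threshold can be approximated as closely as desired, but no algorithm decides whether it is zero, as it is in every $2\times2$ coordination game. The value of $K$ in Corollary 1 is very large, and I do not claim that the games $G_\xi$ are nondegenerate. The least $K$ for which Corollary 1 holds remains open.

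## References

Andrade, G. P., R. Frongillo and G. Piliouras (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.

Asarin, E. and A. Bouajjani (2001). Perturbed Turing machines and hybrid systems. *Proceedings of LICS 2001*.

Foster, D. P. and H. P. Young (1998). On the nonconvergence of fictitious play in coordination games. *Games and Economic Behavior* 25.

Fridman, E., L. Fridman and E. Shustin (2000). Steady modes in relay control systems with time delay and periodic disturbances. *Journal of Dynamic Systems, Measurement, and Control* 122.

Hirota, D. (2026). When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

Holdahl, E. (2022). Convergence to a convention in a 2x2 coordination game with adaptive learning. Manuscript, University of Oregon.

Holdahl, E. and A. van den Nouweland. Minimally incomplete sampling and convergence of adaptive play in 2×2 games.

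Koiran, P., M. Cosnard and M. Garzon (1994). Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132.

Mallet-Paret, J. (1988). Morse decompositions for delay-differential equations. *Journal of Differential Equations* 72.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Physical Review Letters* 64.

Young, H. P. (1993). The evolution of conventions. *Econometrica* 61.

Young, H. P. (1998). *Individual Strategy and Social Structure*. Princeton University Press.
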